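# A Short Proof of Quadratic Convergence for Kolev's Interval Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolev's interval method for separable systems of non-linear equations is considered in exact arithmetic. A short proof of its quadratic convergence rate is given, using only the scalar mean value theorem. The Jacobian is assumed to be continuous and non-singular in a box containing a solution, and Lipschitz at that solution. The last condition is weaker than the second-order smoothness used in the original proof, and an example shows that it cannot simply be dropped. The estimate has an explicit constant and does not require the box to be small. The enclosure and existence theorems of the method are also proved, and its uniqueness test is shown to need a different hypothesis.

## 1. Introduction

Let $X^{(0)}\subset R^n$ be a box (a product of compact intervals) and let $f:X^{(0)}\to R^n$ be a continuous function of separable form,

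$$f_i(x)=\sum_{j=1}^n f_{ij}(x_j),\qquad i=1,\ldots,n. \tag{1.1}$$

THE GLOBAL SOLUTION PROBLEM. *Enclose all zeros of $f$ in $X^{(0)}$ in boxes of prescribed small width.*

Kolev [4] treats this problem by enclosing $f(x)$, on the current box $X$, in $Ax+B$. Here $A$ is a real matrix of secant slopes and $B$ is a box. The next box is the intersection of $X$ with $K(X)=-A^{-1}B$. Related enclosures and tests are developed in [5] and [6], and [8] contains a recent survey.

The method rests on the fact that no zero is lost ([4], Theorem 2.1, called there the main result of its section). This is immediate from the construction. The substantial theorem, and the main subject here, is that the widths of boxes converging to a zero decrease quadratically when the Jacobian $J$ is non-singular in them ([4], Theorem 2.4). The only earlier proof of it known to us is the original one, which has three parts.

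1. The error of each linear approximation is estimated by locating a critical point and expanding about it. The interval is taken to be narrow, higher-order terms are neglected, and the critical point is assumed unique. (For $t^3$ on $[-\rho,\rho]$ there are two, however small $\rho$ is.)
2. The $n^2$ estimates are assembled through an auxiliary matrix.
3. The matrices $A^{-1}$ are asserted to be bounded. This needs an argument, since $A$ is generally not a value of $J$.

These steps can be made rigorous with an interpolation error formula, a limit argument and the perturbation lemma for inverses. That route gives the estimate for sufficiently small boxes.

In this paper, all of this is replaced by one observation:

$$\text{for each row vector } u \text{ there is a point } \xi\in X \text{ with } uA=uJ(\xi). \tag{1.2}$$

Taking for $u$ a row of $A^{-1}$ bounds the inverse. Taking a row of the identity matrix bounds the width of $B$. The product of the two bounds gives the theorem.

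Applying a linear functional before the mean value theorem is a standard device. What is exploited here is that, for separable $f$, the $n$ intermediate points are the coordinates of a single point of $X$. The bound on $B$ is a mean value estimate of the kind familiar from interval Newton and Krawczyk methods (see [1], [2]).

One hypothesis needs comment. The standing assumption in [4] is continuous differentiability, but the proof of Theorem 2.4 there uses bounded second derivatives. For functions that are only continuously differentiable the theorem is false (Section 3.1). We assume that, at the zero $x^*$,

$$\|J(x)-J(x^*)\|\le L\|x-x^*\|. \tag{1.3}$$

For continuously differentiable $f$, this holds on the whole box with some $L$ as soon as the derivatives $f_{ij}''(x_j^*)$ exist. Indeed, the difference quotients of $f'_{ij}$ at $x_j^*$ then extend continuously to a compact interval. Thus every case to which the original proof applies is covered.

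Section 2 describes the method and contains the proofs. Section 3 examines the hypotheses through three examples, and Section 4 concludes.

## 2. Separable Form Systems

### 2.1. The Method

For a matrix $P$ of any shape let $\|P\|=\max_i\sum_j|p_{ij}|$, so that $\|PQ\|\le\|P\|\,\|Q\|$. This is the maximum norm for a column vector and the sum norm for a row vector. The width $w(X)$ of a box is the length of its longest side, which is also its diameter. The $i$-th row of the identity matrix is denoted by $e_i$.

The following two procedures form the vector version of the method of [4], where the matrix called $A$ is the negative of ours.

PROCEDURE 1. Given a box $X\subseteq X^{(0)}$ with sides $X_j=[\underline x_j,\overline x_j]$, let $A=A(X)$ have the entries

$$a_{ij}=\frac{f_{ij}(\overline x_j)-f_{ij}(\underline x_j)}{\overline x_j-\underline x_j}. \tag{2.1}$$

If $X_j$ is a single point, use the derivative there (or any number if there is no derivative). Define the residual $r$ and the box $B=B(X)$ by

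$$r(x)=f(x)-Ax,\qquad B_i=\{r_i(x):x\in X\}. \tag{2.2}$$

*Remark.* This is exactly the box computed in [4]. By (1.1), $B_i$ is the sum over $j$ of the ranges of $f_{ij}(t)-a_{ij}t$ on $X_j$. Each of these functions has equal values at the two end-points. If it is differentiable, its extrema are therefore attained at $\underline x_j$ or at solutions of $f'_{ij}(t)=a_{ij}$. These are the points examined in [4].

Put

$$S(X)=\{x\in R^n: Ax+b=0\text{ for some } b\in B\}.$$

When $A$ is invertible, let $K(X)$ be the smallest box containing $S(X)$, that is, the interval product $-A^{-1}B$. Two points of $S(X)$ differ by $A^{-1}(b-b')$ with $b,b'\in B$, so

$$w(K(X))\le\|A^{-1}\|\,w(B). \tag{2.3}$$

The enclosure theorem is included for completeness. The argument is Kolev's.

THEOREM 2.1 ([4], Theorems 2.1 and 2.2). *Every zero $y$ of $f$ in $X$ lies in $S(X)\cap X$, and hence in $K(X)\cap X$ if $A$ is invertible.*

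*Proof.* Take $b=r(y)\in B$. Then $Ay+b=f(y)=0$. □

PROCEDURE 2. As long as $X^{(k)}$ is non-empty and $A(X^{(k)})$ is invertible, set

$$X^{(k+1)}=K(X^{(k)})\cap X^{(k)}. \tag{2.4}$$

### 2.2. Existence, Convergence Rate and Uniqueness

Existence follows by the usual fixed point argument, as in [7] and [4]. It is not used in the proof of the convergence rate.

THEOREM 2.2 ([4], Theorem 2.3). *If $A(X)$ is invertible and $K(X)\subseteq X$, then $f$ has a zero in $X$.*

*Proof.* The continuous map $x\mapsto x-A^{-1}f(x)=-A^{-1}r(x)$ sends $X$ into $K(X)\subseteq X$. By Brouwer's theorem, a continuous self-map of a box has a fixed point. Such a point is a zero of $f$. □

From now on $f$ is continuously differentiable, with Jacobian $J(x)=\{f'_{ij}(x_j)\}$. We first prove (1.2).

LEMMA 2.1. *For every box $X\subseteq X^{(0)}$ and every row vector $u$ there is a point $\xi\in X$ such that $uA(X)=uJ(\xi)$.*

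*Proof.* The $j$-th entry of $uA$ is the secant slope on $X_j$ of the scalar function $\sum_i u_if_{ij}$. By the mean value theorem (or by definition, if $X_j$ is a point), it equals $\sum_i u_if'_{ij}(\xi_j)$ for some $\xi_j\in X_j$. Take $\xi=(\xi_1,\ldots,\xi_n)$. □

The main theorem can now be stated. Write

$$\delta(X)=\max_{x,y\in X}\|J(x)-J(y)\|.$$

THEOREM 2.3 (cf. [4], Theorem 2.4). *Let $J$ be continuous and non-singular in a box $Z\subseteq X^{(0)}$, and let $M=\max_{x\in Z}\|J(x)^{-1}\|$. Then:*

a) *for every box $X\subseteq Z$ the matrix $A(X)$ is invertible and*

$$w(K(X))\le M\,\delta(X)\,w(X); \tag{2.5}$$

b) *if $Z=X^{(k_0)}$ contains a zero $x^*$ and (1.3) holds in $Z$, then all later iterates (2.4) are defined, contain $x^*$, and satisfy*

$$w(X^{(k+1)})\le 2ML\,w^2(X^{(k)}),\qquad k\ge k_0. \tag{2.6}$$

*Proof.* a) For any row vector $u$, Lemma 2.1 gives $u=uA\,J(\xi)^{-1}$ with $\xi\in X$, so

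$$\|u\|\le M\|uA\|.$$

Thus $uA=0$ forces $u=0$, and $A$ is invertible. Taking $u=e_iA^{-1}$ for each $i$ yields $\|A^{-1}\|\le M$.

Next, the lemma gives $e_iA=e_iJ(\xi)$ for some $\xi\in X$. For $x,y\in X$, the mean value theorem on the segment joining them gives $\eta\in X$ with

$$r_i(x)-r_i(y)=e_i\bigl(J(\eta)-A\bigr)(x-y)=e_i\bigl(J(\eta)-J(\xi)\bigr)(x-y).$$

Hence $w(B)\le\delta(X)w(X)$, and (2.5) follows from (2.3).

b) By a) and Theorem 2.1, each step is defined and retains $x^*$. Then (1.3) gives $\delta(X^{(k)})\le 2Lw(X^{(k)})$, and (2.6) follows from (2.5). □

*Remark.* Inequality (2.6) is the quadratic estimate of [4], with an explicit constant. It is assumed there that $K(X^{(k)})\subset X^{(k)}$ for all $k\ge k_0$ and that the boxes converge to $x^*$. Neither assumption is needed for (2.6). Moreover, (2.6) forces convergence as soon as $2MLw(X^{(k)})<1$ for one $k\ge k_0$, since the next value of this quantity is at most its square. Without (1.3), boxes converging to $x^*$ still do so superlinearly, by (2.5) and the continuity of $J$.

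Uniqueness follows by the standard argument that a map is injective when its increments are given by invertible matrices (see, e.g., [3]).

THEOREM 2.4. *If $J$ is continuous and non-singular in a box $Z\subseteq X^{(0)}$, then $f$ has at most one zero in $Z$. If also $K(Z)\subseteq Z$, it has exactly one.*

*Proof.* For $x,y\in Z$, let $X$ be the smallest box containing both points. By (1.1) and (2.1), $f(x)-f(y)=A(X)(x-y)$. Since $A(X)$ is invertible by Theorem 2.3, $f$ is injective in $Z$. Theorem 2.2 gives the second assertion. □

## 3. Illustrative Examples

The examples in this section show why the hypotheses above are worded differently from those in [4]. They play no part in the proofs.

### 3.1. Continuous Differentiability Does Not Give a Quadratic Rate

Let $n=1$ and $f(x)=x+x\sqrt{|x|}$. The derivative $1+\frac32\sqrt{|x|}$ is continuous and positive. On $X=[-\rho,\rho]$ we have

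$$A=1+\sqrt\rho,\qquad r(x)=x\bigl(\sqrt{|x|}-\sqrt\rho\bigr).$$

The extreme values of $r$ are $\pm\frac4{27}\rho^{3/2}$, attained at $|x|=4\rho/9$. Therefore

$$K(X)=[-\rho',\rho'],\qquad \rho'=\frac{4\rho^{3/2}}{27(1+\sqrt\rho)}<\frac{4\rho}{27}.$$

The inclusion $K(X^{(k)})\subset X^{(k)}$ holds at every step and the boxes converge to the zero $0$, but with order exactly $3/2$. So (1.3) cannot be omitted.

### 3.2. Strict Inclusion Does Not Imply Convergence

Theorem 2.4 of [4] presents inclusion at every step and convergence to a zero as the same assumption. They are different. Let $h(t)=\sin^3\pi t$ and

$$f_1(x)=x_1+h(x_2)+x_2,\qquad f_2(x)=x_1+h(x_2)-x_2.$$

Then $f(0)=0$ and $\det J=-2$ everywhere. Take $X=[-\rho,\rho]^2$ with $\rho=1+\varepsilon$ and $0<\varepsilon\le 0.1$. The secant slope $\sigma=h(\rho)/\rho$ satisfies $0<-\sigma\rho\le(\pi\varepsilon)^3<\varepsilon$, and

$$A=\begin{pmatrix}1&\sigma+1\\1&\sigma-1\end{pmatrix},\qquad A^{-1}=\frac12\begin{pmatrix}1-\sigma&1+\sigma\\1&-1\end{pmatrix}.$$

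Both components of $r$ equal the odd function $h(x_2)-\sigma x_2$. Hence $B=[-\rho',\rho']^2$, where $\rho'=\max_{|t|\le\rho}|h(t)-\sigma t|$. Both rows of $A^{-1}$ have norm $1$, so $K(X)=[-\rho',\rho']^2$.

The choice $t=1/2$ shows that $\rho'>1$, while $\rho'\le1+|\sigma|\rho<\rho$. By induction, each iterate lies in the interior of the preceding one, yet all contain $[-1,1]^2$. Convergence must therefore be assumed, as it is in [4], or deduced from a further condition such as $2MLw(X^{(k)})<1$.

### 3.3. Monotonicity Does Not Imply Uniqueness

Theorem 2.5 of [4] asserts that the zero in $X$ is unique if $K(X)\subset X$ and all $f_{ij}$ are strictly monotone. Let $\varphi(t)=(4/\pi)\arctan t$ and

$$f_1(x)=x_1-\varphi(x_2),\qquad f_2(x)=x_2-\varphi(x_1),\qquad X=[-4,4]^2.$$

All four $f_{ij}$ are strictly monotone. With $\sigma=\varphi(4)/4\in(0,1/2)$,

$$A=\begin{pmatrix}1&-\sigma\\-\sigma&1\end{pmatrix},\qquad \|A^{-1}\|=\frac1{1-\sigma}<2.$$

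For $0\le t\le4$ both $\varphi(t)$ and $\sigma t$ lie in $[0,2]$. By oddness, $B\subseteq[-2,2]^2$, so $K(X)$ lies in the interior of $X$. Nevertheless $(0,0)$, $(1,1)$ and $(-1,-1)$ are all zeros. The assertion is thus false, and Theorem 2.4 above is a valid replacement for this uniqueness test.

## 4. Conclusion

For a continuously differentiable separable system, each linear combination of the rows of the secant matrix equals the same combination of the rows of the Jacobian at some point of the box. When the Jacobian is non-singular, this one fact controls both factors of $K(X)=-A^{-1}B$. Under condition (1.3) it gives the quadratic rate of Kolev's method without Taylor expansion, location of critical points or matrix perturbation theory. Rounding errors and the componentwise version of the method have not been considered.
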